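\documentclass[reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TF}{\mathcal{F}}
\newcommand{\op}{\mathcal{H}}
\newcommand{\SF}{\mathcal{S}}
\newcommand{\KK}{\mathcal{K}_{\infty}}
\newcommand{\Id}{\mathcal{I}_d}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}
\title[A Short Proof of Compositionality for Switched Systems]{A Short Proof of the Small-Gain Compositionality Theorem for Discrete-Time Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Swikir and Zamani: under a cyclic small-gain condition, alternating simulation functions of finitely many discrete-time switched subsystems can be rescaled so that their maximum is an alternating simulation function for the network. Earlier proofs of results of this kind obtain the scalings from an existence theorem for $\Omega$-paths. We use instead the fact that each gain between two subsystems in this theorem factors into a function of the receiver and a function of the sender. Each scaling is then a maximum of two terms, built from one solution of Schr\"oder's equation. The proof uses only cycles of length one and two, and it yields any prescribed decay constant in $(0,1)$.
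\end{abstract}
\maketitle

\section{Introduction}

Finite abstractions turn the design of a controller for a switched system into a game on a finite graph \cite{Tabu}. For incrementally stable systems they can be obtained by gridding the state set \cite{GPT}, at a cost exponential in its dimension. For a network, it is therefore preferable to abstract each subsystem separately. The main theorem of Swikir and Zamani \cite[Theorem 9]{SZ} justifies this. If the subsystems have alternating simulation functions $\SF_i$ whose gains $\gamma_{ij}$ satisfy a cyclic small-gain condition, then $\max_i\delta_i^{-1}\circ\SF_i$ is an alternating simulation function for the network, for suitable $\delta_i\in\KK$.

The theorem is stated in \cite{SZ} without proof. The closest written proof that we know is that of its counterpart for control systems \cite[Theorem 2.4]{SZ18}; see also \cite[Theorem 10]{NGGRW}. The difficult step is to find an $\Omega$-path, which here means functions $\delta_i\in\KK$ with $\gamma_{ij}\circ\delta_j<\delta_i$ for all $i,j$. Both of these proofs quote its existence.

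Several constructions of such paths are available. The work in \cite{JMW} treats two subsystems by inserting a function between one gain and the inverse of the other. The general theory in \cite{DRW}, which is the one quoted in \cite{SZ18}, rests on the Knaster--Kuratowski--Mazurkiewicz theorem; see also \cite{Ruf10}. The most elementary construction that we know is due to Karafyllis and Jiang \cite{KJ}; see \cite[Theorem 3]{Ruf16}. For $N$ subsystems, it maximizes the composed gains over all walks of length less than $N$, and it is verified by removing cycles from longer walks. For each individual pair $i,j$ it guarantees only $\gamma_{ij}\circ\delta_j\le\delta_i$, so a further argument is needed for strictness. Moreover, even strict inequalities give only a nonlinear decay function, whereas \cite{SZ} requires a decay constant $\tilde\sigma<1$.

The main contribution of this paper is a proof of \cite[Theorem 9]{SZ} that needs no path theorem, no analysis of walks, and no perturbation of the gains. The gains in that theorem are $\gamma_{ij}=\varrho_i\circ\alpha_j^{-1}$ for $i\ne j$. Thus $\gamma_{ij}$ sends $\alpha_j$ to $\varrho_i$, and the small-gain condition for the pair $i,j$ says that it sends $\varrho_j$ below $\alpha_i$. This suggests the formula
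\[
\delta_i(s)=\max\{\alpha_i(\theta(\tilde\sigma s)),\ \varrho_i(\theta(s))\},
\]
where $\theta$ is a change of variable common to all subsystems. Two short computations then give strictness and the constant rate together. Our contribution is this formula, along with the resulting reduction to pairs of subsystems. The construction of $\theta$ is classical \cite{Kuc}, the idea of changing variables to make decay exponential is well known (see, e.g., \cite{GSW}), and the passage from scalings to a simulation function follows \cite{SZ18,NGGRW}. We prove every step that we use.

The whole proof is in Subsection \ref{ss:main}, and it does not depend on the material after it. Subsection \ref{ss:gen} obtains scalings for arbitrary gains in $\KK\cup\{0\}$ that satisfy the cyclic condition. Section \ref{s:fin} records, for completeness, the standard argument for the other theorem of \cite{SZ}, which supplies the $\SF_i$ under incremental stability and dwell-time hypotheses. Section \ref{s:case} gives an example. The Appendix collects the notation.

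\section{Preliminaries}

\subsection{Discrete-Time Switched Systems}
We work in the setting of \cite{SZ}.

\begin{definition}
A discrete-time switched system $\Sigma=(\mathbb X,P,\mathbb W,F,\mathbb Y,h)$ has sets $\mathbb X$, $\mathbb W$, $\mathbb Y$ of states, internal inputs and outputs, each contained in a finite-dimensional real space, a finite set $P$ of modes, a family $F$ of set-valued maps $f_p:\mathbb X\times\mathbb W\rightrightarrows\mathbb X$, $p\in P$, and an output map $h:\mathbb X\to\mathbb Y$. It evolves by
\[
\mathbf x(k+1)\in f_{\mathsf p(k)}(\mathbf x(k),\omega(k)),\qquad \mathbf y(k)=h(\mathbf x(k)),
\]
where successive switches of the signal $\mathsf p$ are at least $k_d\ge1$ steps apart.
\end{definition}

\section{Transition Systems and Alternating Simulation Functions}

The dwell-time constraint is encoded by adding the mode and a counter to the state.

\begin{definition}\label{d:ts}
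The transition system $T(\Sigma)=(X,U,W,\TF,Y,\op)$ has states $z=(x,p,l)$ in $X=\mathbb X\times P\times[0;k_d-1]$, input sets $U=P$ and $W=\mathbb W$, output set $Y=\mathbb Y$, and output map $\op(z)=h(x)$. One has $(x',p',l')\in\TF(z,u,w)$ exactly when $u=p$, $x'\in f_p(x,w)$, and either
\begin{itemize}
\item $p'=p$ and $l'=\min\{l+1,k_d-1\}$, or
\item $p'\ne p$, $l=k_d-1$ and $l'=0$.
\end{itemize}
\end{definition}

An abstraction is a second transition system $\hat T(\hat\Sigma)=(\hat X,\hat U,\hat W,\hat\TF,\hat Y,\hat\op)$, whose states are also triples, with $\hat U\subseteq U$, $\hat W\subseteq W$ and $\hat Y\subseteq Y$. We call $z\in X$ and $\hat z\in\hat X$ \emph{matched} if they have the same mode and the same counter. The next definition combines \cite[Definitions 4 and 5]{SZ}.

\begin{definition}\label{d:sf}
A function $\SF:X\times\hat X\to\R_{\ge0}$ is an alternating simulation function from $\hat T(\hat\Sigma)$ to $T(\Sigma)$ if there are $\alpha,\varrho\in\KK$, $\sigma\in(0,1)$ and $\varepsilon\ge0$ with the following two properties for all matched $z,\hat z$. First,
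\begin{equation}\label{sf1}
\alpha(\norm{\op(z)-\hat\op(\hat z)})\le\SF(z,\hat z).
\end{equation}
Second, for all $\hat u\in\hat U$, $w\in W$, $\hat w\in\hat W$ and $z'\in\TF(z,\hat u,w)$, some $\hat z'\in\hat\TF(\hat z,\hat u,\hat w)$ matched with $z'$ satisfies
\begin{equation}\label{sf2}
\SF(z',\hat z')\le\max\{\sigma\SF(z,\hat z),\ \varrho(\norm{w-\hat w}),\ \varepsilon\}.
\end{equation}
For systems without internal inputs, $w$, $\hat w$ and the term with $\varrho$ are omitted.
\end{definition}

Without internal inputs, the inequality $\SF\le\varepsilon$ can be maintained forever once it holds, and the two outputs then stay within $\alpha^{-1}(\varepsilon)$ of each other.

\section{Compositionality Result}

\subsection{Interconnected Systems}
Let $T_i(\Sigma_i)=(X_i,U_i,W_i,\TF_i,Y_i,\op_i)$, $i\in[1;N]$, be transition subsystems. The internal input $w_i$ is split into blocks $w_{ij}$, $j\ne i$, and the output $y_i=\op_i(z_i)$ into blocks $y_{ij}$, $j\in[1;N]$. Accordingly, $W_i=\prod_{j\ne i}W_{ij}$ and $Y_i=\prod_jY_{ij}$.

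\begin{definition}\label{d:net}
Suppose that $Y_{ji}\subseteq W_{ij}$ for $i\ne j$. The network
\[
\mathcal I(T_1(\Sigma_1),\dots,T_N(\Sigma_N))=(X,U,\TF,Y,\op)
\]
has $X=\prod_iX_i$, $U=\prod_iU_i$, $Y=\prod_iY_{ii}$ and $\op(z)=[y_{11};\dots;y_{NN}]$. One has $z'\in\TF(z,u)$ exactly when $z_i'\in\TF_i(z_i,u_i,w_i)$ for all $i$, where $w_{ij}=y_{ji}$.
\end{definition}

Abstractions are interconnected by the same rule, with the same block structure and $\hat Y_{ji}\subseteq\hat W_{ij}$. Two network states are matched if they are matched in every component.

\subsection{Compositional Abstractions of Interconnected Switched Systems}\label{ss:main}
Let $\SF_i$ be an alternating simulation function from $\hat T_i(\hat\Sigma_i)$ to $T_i(\Sigma_i)$, with data $\alpha_i,\varrho_i,\sigma_i,\varepsilon_i$. The gains of \cite[(10)]{SZ} are
\begin{equation}\label{gain}
\gamma_{ii}:=\sigma_i\Id,\qquad \gamma_{ij}:=\varrho_i\circ\alpha_j^{-1}\quad\text{for all }i\ne j,
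\end{equation}
and the hypothesis imposed on them is the following \cite[Assumption 8]{SZ}.

\begin{assumption}\label{a:sg}
For all $r\in[1;N]$ and $i_1,\dots,i_r\in[1;N]$,
\begin{equation}\label{sgc}
\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\cdots\circ\gamma_{i_ri_1}<\Id.
\end{equation}
\end{assumption}

Our only auxiliary result is the classical solution of Schr\"oder's equation by extension from one interval \cite{Kuc}.

\begin{lemma}\label{l:sch}
Let $\psi\in\KK$ with $\psi<\Id$, and let $\lambda\in(0,1)$. Then some $\theta\in\KK$ satisfies $\psi(\theta(s))=\theta(\lambda s)$ for all $s\ge0$.
\end{lemma}

\begin{proof}
The iterates $t_n=\psi^n(1)$, $n\in\Z$, decrease strictly in $n$. They tend to $0$ as $n\to\infty$ and to $\infty$ as $n\to-\infty$, because a finite positive limit would be a fixed point of $\psi$. Let $\theta_0$ be the increasing affine map of $[\lambda,1]$ onto $[t_1,t_0]$. Put $\theta(0)=0$ and
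\[
\theta(\lambda^ns):=\psi^n(\theta_0(s)),\qquad s\in[\lambda,1],\ n\in\Z.
\]
The $n$-th piece is an increasing homeomorphism of $[\lambda^{n+1},\lambda^n]$ onto $[t_{n+1},t_n]$. Hence the pieces join to form a $\KK$ function, which satisfies the equation by construction.
\end{proof}

We can now prove \cite[Theorem 9]{SZ}. The last sentence of the statement is a by-product of the proof.

\begin{theorem}\label{t:main}
Let $N\ge1$, and consider networks
\[
T(\Sigma)=\mathcal I(T_1(\Sigma_1),\dots,T_N(\Sigma_N)),\qquad
\hat T(\hat\Sigma)=\mathcal I(\hat T_1(\hat\Sigma_1),\dots,\hat T_N(\hat\Sigma_N)).
\]
Let each $\SF_i$ be an alternating simulation function from $\hat T_i(\hat\Sigma_i)$ to $T_i(\Sigma_i)$, and let the gains \eqref{gain} satisfy Assumption \ref{a:sg}. Then there are $\delta_i\in\KK$ for which
\[
\tilde\SF(z,\hat z):=\max_{i\in[1;N]}\delta_i^{-1}(\SF_i(z_i,\hat z_i))
\]
is an alternating simulation function from $\hat T(\hat\Sigma)$ to $T(\Sigma)$. Condition \eqref{sgc} is needed only for $r\le2$, and the decay constant $\tilde\sigma\in(0,1)$ of $\tilde\SF$ may be prescribed.
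\end{theorem}

\begin{proof}
\emph{Step 1: the scalings.} Fix $\tilde\sigma\in(0,1)$. Let $\psi$ be the pointwise maximum of the finitely many functions
\[
\alpha_i^{-1}\circ\gamma_{ii}\circ\alpha_i,\qquad
\varrho_i^{-1}\circ\gamma_{ii}\circ\varrho_i,\qquad
\alpha_i^{-1}\circ(\gamma_{ij}\circ\gamma_{ji})\circ\alpha_i\quad(j\ne i).
\]
Each is conjugate to a cycle of length one or two, so $\psi\in\KK$ and $\psi<\Id$. Take $\theta$ from Lemma \ref{l:sch} with $\lambda=\tilde\sigma^2$, and define $\delta_i\in\KK$ by
\begin{equation}\label{delta}
\delta_i(s):=\max\{\alpha_i(\theta(\tilde\sigma s)),\ \varrho_i(\theta(s))\}.
\end{equation}
For $i\ne j$, \eqref{gain} gives $\gamma_{ij}\circ\alpha_j=\varrho_i$ and $\gamma_{ij}\circ\varrho_j=\gamma_{ij}\circ\gamma_{ji}\circ\alpha_i\le\alpha_i\circ\psi$. Therefore
\[
\gamma_{ij}(\delta_j(s))\le\max\{\varrho_i(\theta(\tilde\sigma s)),\ \alpha_i(\theta(\tilde\sigma^2s))\}=\delta_i(\tilde\sigma s).
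\]
Likewise $\gamma_{ii}\circ\alpha_i\le\alpha_i\circ\psi$ and $\gamma_{ii}\circ\varrho_i\le\varrho_i\circ\psi$, so
\[
\gamma_{ii}(\delta_i(s))\le\max\{\alpha_i(\theta(\tilde\sigma^3s)),\ \varrho_i(\theta(\tilde\sigma^2s))\}=\delta_i(\tilde\sigma^2s).
\]
Since $\tilde\sigma^2<\tilde\sigma$, we have shown that
\begin{equation}\label{key}
\gamma_{ij}(\delta_j(s))\le\delta_i(\tilde\sigma s)\qquad\text{for all }i,j\in[1;N]\text{ and }s\ge0.
\end{equation}

\emph{Step 2: the simulation function.} Let $z,\hat z$ be matched and put $s=\tilde\SF(z,\hat z)$. For every $j$ we have $\SF_j(z_j,\hat z_j)\le\delta_j(s)$, and so \eqref{sf1} gives
\begin{equation}\label{out}
\norm{y_j-\hat y_j}\le\alpha_j^{-1}(\delta_j(s)).
\end{equation}
The network output consists of blocks of the $y_j$, and the norm is the infinity norm. Hence $\tilde\SF$ satisfies \eqref{sf1} with $\tilde\alpha:=(\max_j\alpha_j^{-1}\circ\delta_j)^{-1}\in\KK$.

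The internal input $w_i$ consists of blocks of the $y_j$ with $j\ne i$, and likewise for $\hat w_i$. By \eqref{out} and \eqref{key},
\begin{equation}\label{loc}
\max\{\sigma_i\SF_i(z_i,\hat z_i),\ \varrho_i(\norm{w_i-\hat w_i})\}\le\max_j\gamma_{ij}(\delta_j(s))\le\delta_i(\tilde\sigma s),
\end{equation}
where the input term is absent if $N=1$. Now let $\hat u\in\hat U$ and $z'\in\TF(z,\hat u)$. For each $i$, \eqref{sf2} and \eqref{loc} provide $\hat z_i'\in\hat\TF_i(\hat z_i,\hat u_i,\hat w_i)$, matched with $z_i'$, such that
\[
\SF_i(z_i',\hat z_i')\le\max\{\delta_i(\tilde\sigma s),\varepsilon_i\}.
\]
These components form a state $\hat z'\in\hat\TF(\hat z,\hat u)$ matched with $z'$. Applying $\delta_i^{-1}$ and maximizing over $i$, we obtain
\[
\tilde\SF(z',\hat z')\le\max\{\tilde\sigma\tilde\SF(z,\hat z),\tilde\varepsilon\},\qquad\tilde\varepsilon:=\max_i\delta_i^{-1}(\varepsilon_i).\qedhere
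\]
\end{proof}

\begin{remark}
By \eqref{key}, the cycle in \eqref{sgc} maps $\delta_{i_1}(s)$ to at most $\delta_{i_1}(\tilde\sigma^rs)$. For the gains \eqref{gain}, Assumption \ref{a:sg} is therefore equivalent to $\gamma_{ij}\circ\gamma_{ji}<\Id$ for all $i\ne j$. The freedom in $\tilde\sigma$ is a normalization: $\tilde\alpha$ and $\tilde\varepsilon$ change with it, so it does not make the outputs converge faster.
\end{remark}

\subsection{Gains That Do Not Factor}\label{ss:gen}
In \cite{SZ}, formula \eqref{gain} applies to all pairs, whether or not they are connected. For a sparse network one may prefer to put $\gamma_{ij}=0$ when $i\ne j$ and both $y_{ji}$ and $\hat y_{ji}$ vanish identically. This variant goes beyond Theorem \ref{t:main}, and longer cycles then matter. Step 2 is unchanged, and the next proposition replaces Step 1. Its proof repeats the interpolation of \cite{JMW} one index at a time, in the manner of Fourier--Motzkin elimination. Related reductions of gain graphs appear in \cite{DK}.

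\begin{proposition}
Let $\gamma_{ij}\in\KK\cup\{0\}$, $i,j\in[1;N]$, satisfy Assumption \ref{a:sg}. Then for every $\tilde\sigma\in(0,1)$ there are $\delta_i\in\KK$ satisfying \eqref{key}.
\end{proposition}

\begin{proof}
Condition \eqref{sgc} extends to all lengths $r$. Indeed, a cycle longer than $N$ has consecutive factors forming a cycle of length at most $N$, and deleting them does not decrease the composition.

We find $d_i\in\KK$ with $\gamma_{ij}\circ d_j<d_i$ for all $i,j$ by induction on $N$. For $N=1$ take $d_1=\Id$. For $N>1$ put $\gamma'_{ij}=\max\{\gamma_{ij},\gamma_{iN}\circ\gamma_{Nj}\}$ for $i,j<N$. Each cycle of $\gamma'$ is a finite maximum of cycles of $\gamma$, so there are $d_1,\dots,d_{N-1}\in\KK$ with $\gamma'_{ij}\circ d_j<d_i$. Let $L=\max_{j<N}\gamma_{Nj}\circ d_j$. Let $M\in\KK$ be the minimum of $L+\Id$ and the functions $\gamma_{iN}^{-1}\circ d_i$ with $i<N$ and $\gamma_{iN}\ne0$. Since $\gamma_{iN}\circ L<d_i$, we have $L<M$. Thus $d_N=(L+M)/2\in\KK$ lies strictly between $L$ and $M$. Together with $\gamma_{NN}<\Id$, this gives all the inequalities involving the index $N$.

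Finally, apply Lemma \ref{l:sch} with $\psi=\max\{\Id/2,\ \max_{i,j}d_i^{-1}\circ\gamma_{ij}\circ d_j\}$ and $\lambda=\tilde\sigma$, and put $\delta_i=d_i\circ\theta$. Then $\gamma_{ij}(\delta_j(s))\le d_i(\psi(\theta(s)))=\delta_i(\tilde\sigma s)$.
\end{proof}

\section{Construction of Finite Abstractions}\label{s:fin}

The functions $\SF_i$ are hypotheses of Theorem \ref{t:main}. A way to produce them is stated, also without proof, in \cite[Theorem 15]{SZ}. It follows from the dwell-time argument of \cite{GPT}, and we claim no novelty in this section.

Let $\mathbb X$ be a finite union of boxes, let each $f_p$ be a function from $\mathbb X\times\mathbb W$ to $\mathbb X$, and suppose that $\norm{h(x)-h(\hat x)}\le\ell(\norm{x-\hat x})$ on $\mathbb X$ for some $\ell\in\KK$. Fix $0<\eta\le\mathit{span}(\mathbb X)$ and $\hat W\subseteq\mathbb W$. Define $\hat T(\hat\Sigma)$ as in Definition \ref{d:ts}, with $[\mathbb X]_\eta$ and $\hat W$ in place of $\mathbb X$ and $\mathbb W$, the restriction of $h$ as output map, and
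\[
\hat f_p(\hat x,\hat w)=\{\hat x'\in[\mathbb X]_\eta:\ \norm{\hat x'-f_p(\hat x,\hat w)}\le\eta\}.
\]
These sets are nonempty, and $\hat T(\hat\Sigma)$ is finite if $\hat W$ is.

\begin{assumption}\label{a:iss}
There are $\mu\ge1$ and, for each $p\in P$, a function $V_p:\mathbb X\times\mathbb X\to\R_{\ge0}$, functions $\underline\alpha_p,\rho_p,\chi_p\in\KK$ and a constant $\kappa_p\in(0,1)$ such that, for all arguments and all $p,p'\in P$,
\begin{gather*}
\underline\alpha_p(\norm{x-\hat x})\le V_p(x,\hat x)\le\mu V_{p'}(x,\hat x),\\
V_p(x,\hat x)\le V_p(x,\xi)+\chi_p(\norm{\hat x-\xi}),\\
V_p(f_p(x,w),f_p(\hat x,\hat w))\le\kappa_pV_p(x,\hat x)+\rho_p(\norm{w-\hat w}).
\end{gather*}
\end{assumption}

\begin{theorem}
In the setting of this section, let Assumption \ref{a:iss} hold, let $\epsilon>1$, and suppose that $k_d\ge1+\epsilon\ln\mu/\ln(1/\kappa_p)$ for all $p\in P$. Then
\[
\mathcal V((x,p,l),(\hat x,p,l)):=\kappa_p^{-l/\epsilon}V_p(x,\hat x),
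\]
extended by zero to unmatched pairs, is an alternating simulation function from $\hat T(\hat\Sigma)$ to $T(\Sigma)$.
\end{theorem}

\begin{proof}
Since $\kappa_p^{-l/\epsilon}\ge1$, \eqref{sf1} holds with $\alpha=\min_p\underline\alpha_p\circ\ell^{-1}$. Given a successor $z'=(x',p',l')$ of $z=(x,p,l)$, choose any $\hat x'\in\hat f_p(\hat x,\hat w)$ and put $\hat z'=(\hat x',p',l')$. Then
\[
\mathcal V(z',\hat z')\le\kappa_p^{-(l+1)/\epsilon}V_p(x',\hat x').
\]
For $p'=p$ this holds because $l'\le l+1$. For $p'\ne p$ it holds because $l'=0$, $l=k_d-1$ and $\mu\le\kappa_p^{-(k_d-1)/\epsilon}$. With $a=\max_p\kappa_p^{1-1/\epsilon}<1$ and $K=\max_p\kappa_p^{-k_d/\epsilon}$, Assumption \ref{a:iss} now gives
\[
\mathcal V(z',\hat z')\le a\mathcal V(z,\hat z)+K\rho_p(\norm{w-\hat w})+K\chi_p(\eta).
\]
Choose $\sigma\in(a,1)$ and $m>0$ with $a/\sigma+2/m=1$. A convex combination is at most its largest entry, so \eqref{sf2} holds with $\varrho=mK\max_p\rho_p$ and $\varepsilon=mK\max_p\chi_p(\eta)$.
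\end{proof}

\section{Case Study}\label{s:case}

We illustrate \eqref{delta} on nonlinear gains. Let $N\ge2$, let $\alpha_i=\Id$ and $\sigma_i=1/4$ for all $i$, and let
\[
\varrho_1(s)=\max\{s,\sqrt s\},\qquad\varrho_j(s)=\tfrac14\min\{s,s^2\}\quad(j\ge2).
\]
No linear scalings satisfy \eqref{key}, because $\gamma_{12}(s)/s\to\infty$ as $s\to0$. One has $\varrho_i(\varrho_j(s))\le s/2$ for $i\ne j$, and $\varrho_i(s)/4\le\varrho_i(s/2)$ for all $i$. Hence $\psi\le\Id/2$. Step 1 uses only the inequality $\psi(\theta(s))\le\theta(\tilde\sigma^2s)$, so we may take $\theta=\Id$ and $\tilde\sigma=1/\sqrt2$. Formula \eqref{delta} gives $\delta_1=\varrho_1$ and $\delta_j(s)=s/\sqrt2$ for $j\ge2$. Thus, for any network with these data,
\[
\tilde\SF=\max\bigl\{\min\{\SF_1,\SF_1^2\},\ \sqrt2\,\SF_2,\ \dots,\ \sqrt2\,\SF_N\bigr\}
\]
is an alternating simulation function with decay constant $1/\sqrt2$.

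\appendix
\section{Notation}
As in \cite{SZ}, $\norm{\cdot}$ is the infinity norm, so the norm of a stacked vector $[v_1;\dots;v_N]$ equals $\max_i\norm{v_i}$. For integers $a\le b$ we write $[a;b]=\{a,\dots,b\}$. The class $\KK$ consists of the increasing homeomorphisms of $\R_{\ge0}$, and $\Id$ is the identity. This class is closed under composition, inversion, and finite pointwise maxima and minima. For $\psi\in\KK$ and $n\in\Z$, $\psi^n$ is the $n$-th iterate. Between functions on $\R_{\ge0}$, $f<g$ means $f(s)<g(s)$ for every $s>0$, and $f\le g$ is understood pointwise. A box is a product of compact intervals of positive length. If $S\subseteq\R^n$ is a finite union of boxes, $\mathit{span}(S)$ is the shortest side length among them, and $[S]_\eta=S\cap\eta\Z^n$. For $0<\eta\le\mathit{span}(S)$, every point of $S$ is within distance $\eta$ of a point of $[S]_\eta$.

\end{document}
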